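\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Double-inertial proximal algorithms for nonconvex equilibrium problems: convergence without a Lipschitz-type condition, and optimal complexity with it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pseudomonotone equilibrium problems whose bifunction is strongly quasiconvex, with modulus $\gamma$, in its second argument. We prove that the relaxed double-inertial proximal point method, equipped with a backtracking rule, converges without any Lipschitz-type condition. The feasible set may be any closed convex set, the relaxation may be arbitrarily large, and the inertial parameters may lie anywhere in the triangle $\beta>-1$, $|\theta|<1-\beta$, which is sharp up to its boundary. When a Lipschitz-type condition holds with constant $\eta$, a corrected method reaches relative accuracy $\varepsilon$ in $O((1+\eta/\gamma)\ln(1/\varepsilon))$ iterations. For $\eta\ge\gamma$, no deterministic method has a dimension-free bound of smaller order.

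\medskip
\noindent{\bf Keywords:} Equilibrium problem, strong quasiconvexity, proximal point algorithms, two-step inertia, optimal complexity

\noindent{\bf MSC classification:} 65K15, 90C26, 90C33, 90C60
\end{abstract}

\section{Introduction}

Let $C\subseteq\R^n$ be nonempty, closed and convex, and let $f:C\times C\to\R$ satisfy $f(x,x)=0$ on $C$. This paper concerns the equilibrium problem
\begin{equation}
\text{find }\hat x\in C\text{ such that } f(\hat x,y)\ge0\quad\forall y\in C. \tag{EP}
\end{equation}
Minimization problems, variational inequalities and Nash games can all be put in this form \cite{BO}. We do not assume that $f(x,\cdot)$ is convex, only that it is strongly quasiconvex in the sense of Polyak \cite{Pol}, with some modulus $\gamma>0$.

Iusem and Lara \cite{IL} introduced a proximal point method for this setting; see also \cite{ILMY} for a two-step variant. Grad, Lara and Marcavillaca \cite{GLM} added relaxation and one inertial term. Tran \cite{Tran} added a second inertial term:
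\begin{equation}\label{tran}
\begin{aligned}
y_k&=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\\
z_k&\in\argmin_{x\in C}\Big\{f(y_k,x)+\frac1{2\lambda_k}\|x-y_k\|^2\Big\},\\
x_{k+1}&=(1-\rho_k)y_k+\rho_kz_k .
\end{aligned}
\end{equation}
The main theorem of \cite{Tran} asserts that \eqref{tran} converges for pseudomonotone, suitably semicontinuous $f$. It gives no rate and has three further requirements. The set $C$ must be an affine subspace. The parameters must satisfy $0\le\theta<1/2$, $\beta\le0$, $\rho_k<2$ and several coupled inequalities. Finally, $f$ must satisfy a Lipschitz-type condition with a constant $\eta$ such that $0<1/(\gamma-8\eta)<\lambda_k<1/(4\eta)$, which forces $\eta<\gamma/12$.

The strongest later results that we know are due to Despr\'es and Pischke \cite{DP1,DP2}. They extend \cite{IL} and \cite{GLM} to Hadamard spaces and Hadamard manifolds, respectively, and weaken the semicontinuity assumptions. They also obtain iteration bounds of order $\varepsilon^{-2}$, with an additional term in the inertial case. For methods of type \eqref{tran} they still need the Lipschitz-type condition with $\eta<\gamma/12$. That condition has been avoided by methods of another kind, based on generalized subgradients and linesearches \cite{YM,LMY}, and by vanishing steps in the convex case \cite{MQ}. For strongly quasiconvex \emph{minimization}, linear rates are known \cite{KL,AGP}.

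\medskip
\noindent\textbf{Contributions.} Write $\kappa=\eta/\gamma$.
\begin{itemize}
\item We remove the Lipschitz-type condition from the theorem of \cite{Tran} (Theorem \ref{main1}). The steps $\lambda_k$ are found by a backtracking rule that uses no constant of the problem. We allow all $(\theta,\beta)$ in
\[
\T:=\{(\theta,\beta):\ \beta>-1,\ |\theta|<1-\beta\}
\]
and all $\rho_k$ in a compact subset of $(0,\infty)$. One extra term, which vanishes in the affine case, covers every closed convex $C$. A one-sided H\"older condition gives an explicit rate.
\item Under the Lipschitz-type condition, with no restriction on $\kappa$, a method with a correction step needs only $O((1+\kappa)\ln(1/\varepsilon))$ iterations (Theorem \ref{main2}). The relaxed proximal point method can need $8\kappa^2\ln(1/\varepsilon)$ iterations, however its steps are chosen (Example \ref{ex2}).
\item These results are sharp in three respects. The triangle $\T$ cannot be enlarged beyond its closure (Proposition \ref{sharp}). Without the Lipschitz-type condition, steps bounded away from zero can fail (Example \ref{ex1}). For $\kappa\ge1$, the order $\kappa\ln(1/\varepsilon)$ is optimal among deterministic methods (Proposition \ref{lower}).
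\end{itemize}
The earlier analyses of \eqref{tran} compare the proximal point with $\hat x$. We compare it with interior points of the segment from the base point to $\hat x$, where strong quasiconvexity makes the bifunction negative by a definite amount.

\medskip
\noindent\textbf{Organization.} Section \ref{prelim} collects definitions and two lemmas. Section \ref{method} states the algorithms and proves their convergence. Section \ref{examples} contains the examples and the lower bound, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We write $\mathbb B(p,h)$ for the closed ball with centre $p$ and radius $h$, and $P_C$ for the projection onto $C$. If $p=P_Cy$, then
\begin{equation}\label{proj}
\ip{p-y}{x-p}\ge0\qquad\forall x\in C.
\end{equation}
A function $g:C\to\R$ is \emph{strongly quasiconvex} with modulus $\gamma>0$ if
\[
g(x+t(y-x))\le\max\{g(x),g(y)\}-t(1-t)\frac\gamma2\|x-y\|^2
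\]
for all $x,y\in C$ and $t\in[0,1]$. For $\lambda>0$, its proximity operator is the set-valued map
\[
\Prox_{\lambda g}(C,p)=\argmin_{x\in C}\Big\{g(x)+\frac1{2\lambda}\|x-p\|^2\Big\}.
\]
The bifunction $f$ is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$.

The first lemma is a limiting case of \cite[Proposition 7]{Lara}.

\begin{lem}\label{cut}
Let $g$ be strongly quasiconvex with modulus $\gamma$, and let $z\in\Prox_{\lambda g}(C,p)$. If $w\in C$ and $g(w)\le g(z)$, then
\[
\ip{z-p}{w-z}\ge\frac{\lambda\gamma}2\|w-z\|^2 .
\]
\end{lem}

\begin{proof}
For $t\in(0,1)$, comparing $z$ with $z+t(w-z)$ gives
\[
0\le-t(1-t)\frac\gamma2\|w-z\|^2+\frac t\lambda\ip{z-p}{w-z}+\frac{t^2}{2\lambda}\|w-z\|^2 .
\]
Divide by $t$ and let $t\to0$.
\end{proof}

By the Schur--Cohn criterion, $(\theta,\beta)\in\T$ if and only if both roots of $t^2-\theta t-\beta$ lie in the open unit disc. The closure of $\T$ corresponds to the closed disc. These roots are the eigenvalues of
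$B=\left(\begin{smallmatrix}\theta&\beta\\1&0\end{smallmatrix}\right)$.
For $(\theta,\beta)\in\T$ we may therefore define $\sigma=1-\theta-\beta\in(0,4)$ and
\begin{equation}\label{A}
L=3+\frac4\sigma,\qquad G=\sum_{j\ge0}\|B^j\|^2\in[1,\infty),\qquad A=8L^2+12G^2 .
\end{equation}
These constants depend only on $(\theta,\beta)$. The next lemma gives an energy for the inertial recursion. Its auxiliary point $u_k$ is a two-step version of a standard device for the heavy ball method; see \cite{GFJ}.

\begin{lem}\label{energy}
Let $(\theta,\beta)\in\T$, $\hat x\in\R^n$, and let $\{x_k\}_{k\ge-1}$ be any sequence in $\R^n$. Put $\Delta_k=x_k-x_{k-1}$ and, for $k\ge1$,
\[
y_k=x_k+\theta\Delta_k+\beta\Delta_{k-1},\qquad s_k=x_{k+1}-y_k,\qquad v_k=(\Delta_k,\Delta_{k-1}).
\]
Then there are numbers $V_k\ge0$ such that, for all $k\ge1$,
\begin{itemize}
\item[(a)] $V_{k+1}\le V_k-\|v_k\|^2-2\ip{s_k}{\hat x-y_k}+A\|s_k\|^2$;
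\item[(b)] $\|x_k-\hat x\|^2\le AV_k$ and $V_k\le A(\|y_k-\hat x\|^2+\|v_k\|^2)$.
\end{itemize}
\end{lem}

\begin{proof}
Let
\[
u_k=\frac{x_k-\theta x_{k-1}-\beta x_{k-2}}\sigma=x_k+\frac{(\theta+\beta)\Delta_k+\beta\Delta_{k-1}}\sigma .
\]
Since $|\theta|<2$ and $|\beta|<1$, both $\|u_k-x_k\|$ and $\|u_k-y_k\|$ are at most $L\|v_k\|$. Moreover $u_{k+1}=u_k+s_k/\sigma$. Using $2\ip{s_k}{u_k-y_k}\le\|v_k\|^2+L^2\|s_k\|^2$, we get
\begin{equation}\label{e1}
\sigma\|u_{k+1}-\hat x\|^2\le\sigma\|u_k-\hat x\|^2-2\ip{s_k}{\hat x-y_k}+\|v_k\|^2+(L^2+\sigma^{-1})\|s_k\|^2 .
\end{equation}
Let $B$ act blockwise on $\R^n\times\R^n$, and set $Q(v)=\sum_{j\ge0}\|B^jv\|^2$. Then $\|v\|^2\le Q(v)\le G\|v\|^2$ and $Q(Bv)=Q(v)-\|v\|^2$. Since $v_{k+1}=Bv_k+(s_k,0)$, the Cauchy--Schwarz inequality for $Q$ gives
\begin{align}
Q(v_{k+1})&\le Q(v_k)-\|v_k\|^2+2G\|v_k\|\|s_k\|+G\|s_k\|^2\notag\\
&\le Q(v_k)-\tfrac12\|v_k\|^2+(2G^2+G)\|s_k\|^2 .\label{e2}
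\end{align}
Define $V_k=\sigma\|u_k-\hat x\|^2+4Q(v_k)$. Adding four times \eqref{e2} to \eqref{e1} proves (a). Part (b) follows from
\begin{align*}
\|x_k-\hat x\|^2&\le2\|u_k-\hat x\|^2+2L^2\|v_k\|^2\le\max\{2/\sigma,L^2/2\}\,V_k,\\
V_k&\le2\sigma\|y_k-\hat x\|^2+(2\sigma L^2+4G)\|v_k\|^2 .\qedhere
\end{align*}
\end{proof}

\section{The Algorithms and Convergence Analysis}\label{method}

We number the assumptions as in \cite{Tran}.
\begin{itemize}
\item[(A2)] $f$ is pseudomonotone on $C$.
\item[(A3)] $f$ is lower semicontinuous on $C\times C$.
\item[(A3$'$)] Each $f(x,\cdot)$ is lower semicontinuous.
\item[(A4)] Each $f(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.
\item[(A5)] There is $\eta>0$ such that, for all $x,y,z\in C$,
\[
f(x,z)-f(x,y)-f(y,z)\le\eta\big(\|x-y\|^2+\|y-z\|^2\big).
\]
\end{itemize}
Assumption (A1) of \cite{Tran}, upper semicontinuity in the first argument, is not used. As in \cite{Tran}, we assume throughout that (EP) has a solution $\hat x$.

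Under (A2) we have $f(p,\hat x)\le0=f(p,p)$ for every $p\in C$. Hence (A4) yields
\begin{equation}\label{seg}
f\big(p,p+t(\hat x-p)\big)\le-t(1-t)\frac\gamma2\|p-\hat x\|^2\qquad\forall p\in C,\ t\in[0,1].
\end{equation}
In particular, no $p\ne\hat x$ solves (EP).

\subsection{Proposed Methods}

The first method does not need (A5).

\begin{algorithm}[H]
\caption{Relaxed double-inertial proximal method with backtracking}\label{alg1}
\begin{algorithmic}[1]
\State Choose $\theta,\beta$, numbers $\rho_k>0$ and $x_{-1},x_0,x_1\in\R^n$. Set $T_1=0$, $k=1$.
\State Compute
\[
y_k=x_k+\theta(x_k-x_{k-1})+\beta(x_{k-1}-x_{k-2}),\quad p_k=P_Cy_k,\quad \delta_k=e^{-\sqrt{T_k}}.
\]
\State For $\lambda=\delta_k,\delta_k/2,\delta_k/4,\dots$, take any $z\in\Prox_{\lambda f(p_k,\cdot)}(C,p_k)$. Let $(\lambda_k,z_k)$ be the first such pair with $f(p_k,z)\ge-\delta_k$.
\State Set $T_{k+1}=T_k+\lambda_k$ and
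\[
x_{k+1}=y_k+\rho_k\big(z_k-p_k+\sqrt{\lambda_k}\,(p_k-y_k)\big).
\]
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{rem}
If $C$ is an affine subspace containing the starting points, then $p_k=y_k$ for all $k$. In that case Algorithm \ref{alg1} is exactly \eqref{tran}, with a new choice of $\lambda_k$. The conditions of \cite{Tran} imply $0\le\theta<1/2$ and $\theta-1<\beta\le0$, so every pair admitted there belongs to $\T$.
\end{rem}

The second method exploits (A5). It replaces the quadratic penalty by a ball constraint, as the ball-proximal method \cite{brox} does for minimization, and it adds a correction of extragradient type \cite{Kor,QMN}.

\begin{algorithm}[H]
\caption{Relaxed double-inertial ball-proximal method with correction}\label{alg2}
\begin{algorithmic}[1]
\State Choose $\theta,\beta$, a number $\rho>0$, radii $h_k>0$ and $x_{-1}=x_0=x_1\in C$. Set $k=1$.
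\State Compute $y_k$ and $p_k$ as in Algorithm \ref{alg1}. Put $C_k=C\cap\mathbb B(p_k,h_k)$.
\State Compute
\[
w_k=\argmin_{x\in C_k}f(p_k,x),\qquad z_k=\argmin_{x\in C_k}f(w_k,x).
\]
\State Set $x_{k+1}=(1-\rho)y_k+\rho z_k$.
\State Increase $k$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

Under (A3$'$) and (A4), each subproblem in Step 3 minimizes a lower semicontinuous strongly quasiconvex function on a compact convex set. It therefore has exactly one solution. By contrast, the objective of the proximal subproblem in \eqref{tran} need not be quasiconvex.

\subsection{Convergence Analysis}

We begin by showing that the backtracking terminates, uniformly on compact sets.

\begin{lem}\label{back}
Assume {\rm(A3)} and {\rm(A4)}, and let $K\subseteq C$ be compact.
\begin{itemize}
\item[(a)] There is $M_K>0$ such that, for all $p\in K$ and $\lambda>0$, the set $\Prox_{\lambda f(p,\cdot)}(C,p)$ is nonempty and each of its points $z$ satisfies
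\begin{equation}\label{len}
\|z-p\|^2\le-2\lambda f(p,z)\le2\lambda M_K .
\end{equation}
\item[(b)] For each $\delta>0$ there is $\bar\lambda>0$ such that $f(p,z)\ge-\delta$ whenever $p\in K$, $0<\lambda\le\bar\lambda$ and $z\in\Prox_{\lambda f(p,\cdot)}(C,p)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By (A3), $f$ is bounded below on each compact set
\[
K_r=\{(p,w)\in K\times C:\ \|w-p\|\le r\}.
\]
Say $f\ge-m$ on $K_1$, with $m\ge0$. Suppose that $p\in K$, $f(p,w)\le0$ and $\ell=\|w-p\|>1$. By (A4),
\[
-m\le f\big(p,p+(w-p)/\ell\big)\le-\gamma(\ell-1)/2,
\]
so $\ell\le1+2m/\gamma$. Thus $f>0$ on $(K\times C)\setminus K_{1+2m/\gamma}$, and $f\ge-M_K$ on $K\times C$ for some $M_K>0$. The proximal objective is therefore coercive and lower semicontinuous, so it has a minimizer $z$. Comparing $z$ with $p$ gives \eqref{len}.

(b) Otherwise there are $p_j\in K$, $\lambda_j\to0$ and corresponding proximal points $z_j$ with $f(p_j,z_j)<-\delta$. Along a subsequence $p_j\to p\in K$, and then $z_j\to p$ by \eqref{len}. Now (A3) gives $0=f(p,p)\le-\delta$, a contradiction.
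\end{proof}

The next estimate takes the place of (A5). The factor $1/\mu$ in it can be made arbitrarily large, and this is what permits large inertia and relaxation.

\begin{prop}\label{step1}
Assume {\rm(A2)} and {\rm(A4)}. Let $p\in C$, $0<\lambda\le1/\gamma$, $\delta>0$, and let $z\in\Prox_{\lambda f(p,\cdot)}(C,p)$ satisfy $f(p,z)\ge-\delta$. If $\mu\in(0,1/2]$ and $\mu\gamma\|p-\hat x\|^2\ge4\delta$, then
\[
2\ip{z-p}{\hat x-p}\ge\frac1\mu\|z-p\|^2+\frac{\lambda\gamma}8\|p-\hat x\|^2 .
\]
\end{prop}

\begin{proof}
Put $a=z-p$ and $e=\hat x-p$. For $t\in\{\mu,1/2\}$ we have $t(1-t)\ge\mu/2$, so \eqref{seg} gives
\[
f(p,p+te)\le-\mu\gamma\|e\|^2/4\le-\delta\le f(p,z).
\]
By Lemma \ref{cut}, $\ip a{te-a}\ge\frac{\lambda\gamma}2\|te-a\|^2$ for both values of $t$. The value $t=\mu$ gives $\ip ae\ge\|a\|^2/\mu$. The value $t=1/2$ gives
\[
\ip ae\ge\lambda\gamma\|e/2-a\|^2\ge\lambda\gamma\big(\|e\|^2/4-\ip ae\big).
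\]
Since $\lambda\gamma\le1$, it follows that $\ip ae\ge\lambda\gamma\|e\|^2/8$. Adding the two lower bounds proves the claim.
\end{proof}

The corresponding estimate for Algorithm \ref{alg2} is the following. Under (A4) and (A5) we set
\[
\kappa=\eta/\gamma,\qquad\Lambda=45+44\kappa .
\]

\begin{prop}\label{step2}
Assume {\rm(A2)}, {\rm(A4)} and {\rm(A5)}. Let $p\in C$ and $h>0$. Let $w$ minimize $f(p,\cdot)$ and let $z$ minimize $f(w,\cdot)$, both over $C\cap\mathbb B(p,h)$. Then at least one of the following is true:
\begin{align}
\ip{z-p}{\hat x-p}&\ge h^2,\label{far}\\
(\|p-\hat x\|+h)^2&\le(\Lambda-1)h^2.\label{near}
\end{align}
\end{prop}

\begin{proof}
If $\|w-\hat x\|^2\le40\kappa h^2$, then $\|p-\hat x\|+h\le(2+\sqrt{40\kappa})h$. The Cauchy--Schwarz inequality gives $(2+\sqrt{40\kappa})^2\le44(1+\kappa)$, so \eqref{near} holds.

Suppose now that $\|w-\hat x\|^2>40\kappa h^2$. By (A5) and the minimality of $w$,
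\[
f(w,z)\ge f(p,z)-f(p,w)-\eta\big(\|p-w\|^2+\|w-z\|^2\big)\ge-5\eta h^2 .
\]
By \eqref{seg}, the midpoint $m=(w+\hat x)/2$ satisfies
\[
f(w,m)\le-\frac\gamma8\|w-\hat x\|^2<-5\eta h^2\le f(w,z).
\]
Hence $m\ne z$, and (A4) gives $f(w,z+t(m-z))<f(w,z)$ for all $t\in(0,1)$. These points belong to $C$, so by the minimality of $z$ they lie outside the ball:
\[
\|z-p+t(m-z)\|^2>h^2\ge\|z-p\|^2\qquad\forall t\in(0,1).
\]
Letting $t\to0$ shows that $\|z-p\|=h$. Expanding the square, dividing by $t$ and letting $t\to0$ shows that $\ip{z-p}{m-z}\ge0$. Therefore
\begin{align*}
2h^2\le2\ip{z-p}{m-p}&=\ip{z-p}{w-p}+\ip{z-p}{\hat x-p}\\
&\le h^2+\ip{z-p}{\hat x-p},
\end{align*}
which is \eqref{far}.
\end{proof}

For either algorithm with $(\theta,\beta)\in\T$, let $V_k$, $v_k$, $s_k$ be as in Lemma \ref{energy}, and write
\begin{gather*}
a_k=z_k-p_k,\qquad b_k=p_k-y_k,\qquad e_k=\hat x-p_k,\\
E_k=\|e_k\|^2+\|b_k\|^2+\|v_k\|^2 .
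\end{gather*}
Then $s_k=\rho_k(a_k+\tau_kb_k)$. Here $\tau_k=\sqrt{\lambda_k}$ in Algorithm \ref{alg1}, while $\tau_k=1$ and $\rho_k=\rho$ in Algorithm \ref{alg2}.

\begin{cor}\label{cor}
We have $V_k\le2AE_k$. If $2A\rho_k\tau_k\le1$, then
\[
V_{k+1}\le V_k-\|v_k\|^2-\rho_k\tau_k\|b_k\|^2-2\rho_k\ip{a_k}{e_k}+2A\rho_k^2\|a_k\|^2 .
\]
\end{cor}

\begin{proof}
Since $\hat x-y_k=e_k+b_k$, the first claim follows from Lemma \ref{energy}(b). By \eqref{proj}, $\ip{b_k}{a_k}\ge0$ and $\ip{b_k}{e_k}\ge0$. Hence
\[
\ip{s_k}{\hat x-y_k}\ge\rho_k\big(\ip{a_k}{e_k}+\tau_k\|b_k\|^2\big).
\]
Also $\|s_k\|^2\le2\rho_k^2(\|a_k\|^2+\tau_k^2\|b_k\|^2)$. Insert both bounds into Lemma \ref{energy}(a) and use $2A\rho_k^2\tau_k^2\le\rho_k\tau_k$.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{main1}
Let $C$ be closed and convex, and assume {\rm(A2)}, {\rm(A3)} and {\rm(A4)}. Let $(\theta,\beta)\in\T$ and $0<\rho_-\le\rho_k\le\rho_+<\infty$. Then Algorithm \ref{alg1} is well defined, and the following hold for all starting points.
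\begin{itemize}
\item[(a)] We have $\delta_k\to0$ and $\|x_k-\hat x\|^2=O(\delta_k)$. The sequences $\{x_k\}$, $\{y_k\}$, $\{p_k\}$ and $\{z_k\}$ converge to the unique solution $\hat x$ of {\rm(EP)}.
\item[(b)] Let $\nu\in(0,1]$. Suppose that on each bounded subset of $C$ we have $f(x,y)\ge-H\|x-y\|^\nu$ for some $H>0$. Then
\[
\|x_k-\hat x\|^2=O\Big(\big(k^{-1}\ln^2k\big)^{\nu/(2-\nu)}\Big).
\]
\end{itemize}
\end{thm}

\begin{proof}
Step 3 terminates by Lemma \ref{back} with $K=\{p_k\}$. The sequence $\{\delta_k\}$ decreases, and $\lambda_k\le\delta_k\le1$. By \eqref{len},
\begin{equation}\label{ak}
\|a_k\|^2\le2\lambda_k\delta_k .
\end{equation}
Moreover $\lambda_k\to0$. Indeed, either $\sum_k\lambda_k<\infty$, or $T_k\to\infty$ and then $\lambda_k\le\delta_k\to0$.

(a) Set
\[
\mu=\min\Big\{\frac12,\frac1{2A\rho_+}\Big\},\qquad c_0=\min\Big\{1,\rho_-,\frac{\rho_-\gamma}8\Big\},\qquad c=\frac{c_0}{2A}<1 .
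\]
Choose $k_0$ such that $\sqrt{\lambda_k}\le\mu$ and $\lambda_k\gamma\le1$ for $k\ge k_0$. For these $k$, Corollary \ref{cor} gives
\begin{equation}\label{basic}
V_{k+1}\le V_k-\|v_k\|^2-\rho_k\sqrt{\lambda_k}\|b_k\|^2-\rho_k\Big(2\ip{a_k}{e_k}-\frac{\|a_k\|^2}\mu\Big).
\end{equation}
We distinguish two cases. If $\mu\gamma\|e_k\|^2\ge4\delta_k$, then Proposition \ref{step1} and \eqref{basic} yield
\begin{equation}\label{good}
V_{k+1}\le V_k-c_0\lambda_kE_k\le(1-c\lambda_k)V_k .
\end{equation}
If $\mu\gamma\|e_k\|^2<4\delta_k$, then \eqref{basic} and \eqref{ak} yield
\begin{align}
V_{k+1}&\le V_k-c_0\sqrt{\lambda_k}E_k+\sqrt{\lambda_k}\|e_k\|^2+\rho_+\Big(2\|a_k\|\|e_k\|+\frac{\|a_k\|^2}\mu\Big)\notag\\
&\le(1-c\sqrt{\lambda_k})V_k+c_1\sqrt{\lambda_k}\,\delta_k,\label{bad}
\end{align}
where $c_1=4/(\mu\gamma)+2\rho_+\big(\sqrt{8/(\mu\gamma)}+1/\mu\big)$.

Put $D=2c_1/c$. The right-hand side of \eqref{bad} is at most
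\[
\big(1-c\sqrt{\lambda_k}/2\big)\max\{V_k,D\delta_k\}.
\]
Since $\lambda_k\le\sqrt{\lambda_k}$, in both cases
\begin{equation}\label{rec}
V_{k+1}\le\Big(1-\frac{c\lambda_k}2\Big)\max\{V_k,D\delta_k\}\qquad\forall k\ge k_0 .
\end{equation}
In particular $V_k\le\max\{V_{k_0},D\}$ for $k\ge k_0$. By Lemma \ref{energy}(b), $\{x_k\}$ is bounded. Hence all $p_k$ lie in a compact set $K\subseteq C$.

Suppose that $\delta:=\inf_k\delta_k>0$, and take $\bar\lambda$ from Lemma \ref{back}(b). Step 3 accepts every trial value $\lambda\le\bar\lambda$, so $\lambda_k\ge\min\{\delta,\bar\lambda/2\}$ for all $k$. This contradicts $\lambda_k\to0$. Therefore $\delta_k\to0$ and $T_k\to\infty$.

Choose $k_1\ge k_0$ with $T_{k_1}\ge c^{-2}$. For $k\ge k_1$,
\[
\frac{\delta_{k+1}}{\delta_k}\ge1-\big(\sqrt{T_k+\lambda_k}-\sqrt{T_k}\big)\ge1-\frac{\lambda_k}{2\sqrt{T_k}}\ge1-\frac{c\lambda_k}2 .
\]
Together with \eqref{rec}, this gives $V_{k+1}/\delta_{k+1}\le\max\{V_k/\delta_k,D\}$. Hence $\|x_k-\hat x\|^2\le AV_k=O(\delta_k)$. It follows that $y_k\to\hat x$ and $p_k\to\hat x$, and then $z_k\to\hat x$ by \eqref{ak}.

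(b) By \eqref{len}, the points $p_k$ and all trial points of Step 3 lie in one bounded set. Let $H$ be its constant, and put $\alpha=2/\nu-1\ge1$. If a trial pair $(\lambda,z)$ is rejected at iteration $k$, then $d=-f(p_k,z)>\delta_k$. By \eqref{len}, $d\le H(2\lambda d)^{\nu/2}$, so $2\lambda\ge H^{-2/\nu}\delta_k^\alpha$. Either $\lambda_k=\delta_k$ or the value $2\lambda_k$ was rejected. Thus
\[
\lambda_k\ge c_2\delta_k^\alpha,\qquad\text{where } c_2=\min\{1,H^{-2/\nu}/4\}.
\]
Since $\{\delta_k\}$ decreases, $\ln^2\delta_k=T_k\ge c_2(k-1)\delta_k^\alpha$. For $k\ge2$, if $\delta_k>1/k$ this gives $\delta_k^\alpha\le\ln^2k/(c_2(k-1))$. Otherwise $\delta_k^\alpha\le1/k$. Hence $\delta_k^\alpha=O(k^{-1}\ln^2k)$, and (a) finishes the proof.
\end{proof}

The second main result gives a linear rate with explicit constants.

\begin{thm}\label{main2}
Let $C$ be closed and convex, and assume {\rm(A2)}, {\rm(A3$'$)}, {\rm(A4)} and {\rm(A5)} with arbitrary $\gamma,\eta>0$. Let $\Lambda=45+44\eta/\gamma$, and let $R>0$ satisfy $R\ge\|x_1-\hat x\|$.
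\begin{itemize}
\item[(a)] Let $\theta=\beta=0$, $\rho=1$ and $h_k^2=\frac{R^2}\Lambda\big(1-\frac1\Lambda\big)^{k-1}$. Then Algorithm \ref{alg2} satisfies
\[
\|x_k-\hat x\|^2\le\Big(1-\frac1\Lambda\Big)^{k-1}R^2\qquad\forall k\ge1 .
\]
\item[(b)] Let $(\theta,\beta)\in\T$, let $A$ be given by \eqref{A}, and let $0<\rho\le1/(2A)$ and $h_k^2=\frac{R^2}{2\Lambda}\big(1-\frac\rho{2A\Lambda}\big)^{k-1}$. Then Algorithm \ref{alg2} satisfies
\[
\|x_k-\hat x\|^2\le A^2\Big(1-\frac\rho{2A\Lambda}\Big)^{k-1}R^2\qquad\forall k\ge1 .
\]
\end{itemize}
In both cases, for $\varepsilon\in(0,1/2]$, we have $\|x_k-\hat x\|\le\varepsilon R$ after $O((1+\kappa)\ln(1/\varepsilon))$ iterations. The implied constant depends only on $\theta$, $\beta$ and $\rho$.
\end{thm}

\begin{proof}
At iteration $k$ we apply Proposition \ref{step2} with $p=p_k$ and $h=h_k$. Note that $\|a_k\|\le h_k$.

(a) Here $p_k=x_k$, $x_{k+1}=z_k$ and $\Lambda h_{k+1}^2=(\Lambda-1)h_k^2$. The claim reads $\|e_k\|^2\le\Lambda h_k^2$, and it holds for $k=1$. Assume that it holds for $k$. In case \eqref{far},
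\[
\|e_{k+1}\|^2=\|e_k\|^2-2\ip{a_k}{e_k}+\|a_k\|^2\le(\Lambda-1)h_k^2 .
\]
In case \eqref{near}, $\|e_{k+1}\|^2\le(\|e_k\|+h_k)^2\le(\Lambda-1)h_k^2$. This completes the induction.

(b) Put $W_k=2A\Lambda h_k^2$, so that $W_1=AR^2$ and $W_{k+1}=W_k-\rho h_k^2$. We show by induction that $V_k\le W_k$. For $k=1$ this follows from Lemma \ref{energy}(b), because $v_1=0$ and $y_1=x_1$. Assume that $V_k\le W_k$. Corollary \ref{cor} gives
\[
V_{k+1}\le V_k-\rho\big(\|v_k\|^2+\|b_k\|^2\big)-2\rho\ip{a_k}{e_k}+\rho h_k^2 .
\]
In case \eqref{far}, this yields $V_{k+1}\le V_k-\rho h_k^2\le W_{k+1}$. In case \eqref{near}, it yields
\begin{align*}
V_{k+1}&\le V_k-\rho E_k+\rho(\|e_k\|+h_k)^2\\
&\le\Big(1-\frac\rho{2A}\Big)W_k+\rho(\Lambda-1)h_k^2=W_{k+1}.
\end{align*}
Finally, $\|x_k-\hat x\|^2\le AV_k\le AW_k$. The iteration count follows from $1-t\le e^{-t}$.
\end{proof}

\begin{rem}
(i) A valid $R$ can be computed from the data. By \eqref{seg} with $t=1/2$, one may take $R^2=-\frac8\gamma\inf_{y\in C}f(x_1,y)$. The infimum is finite by the proof of Lemma \ref{back}(a) with $K=\{x_1\}$, which needs only (A3$'$) and (A4). If it is zero, then $x_1=\hat x$.

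(ii) Theorem \ref{main2} holds in any real Hilbert space, with the same proof. The subproblems remain solvable because the sublevel sets of $f(x,\cdot)$ in $C_k$ are closed, bounded and convex, hence weakly compact.
\end{rem}

\section{Examples and a Lower Bound}\label{examples}

In this section we test the limits of both theorems on problems that can be analysed exactly. We write $J$ for the rotation of $\R^2$ by $\pi/2$. The first example shows that the step sizes of \cite{Tran}, which are bounded away from zero, cannot be kept once (A5) is dropped.

\begin{exm}\label{ex1}
On $C=\R^2$, let $F(x)=\|x\|^{-1/2}Jx$ with $F(0)=0$, and let
\[
f(x,y)=\tfrac12\big(\|y\|^2-\|x\|^2\big)+\ip{F(x)}{y-x}.
\]
This bifunction is continuous, satisfies (A4) with $\gamma=1$, and has the solution $\hat x=0$. If $x=0$ or $y=0$, then $f(y,x)=-f(x,y)$. Otherwise
\[
\|x\|^{1/2}f(x,y)+\|y\|^{1/2}f(y,x)=\tfrac12\big(\|x\|^{1/2}-\|y\|^{1/2}\big)\big(\|y\|^2-\|x\|^2\big)\le0 .
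\]
So (A2) holds. For $y=0$ and $z=Jx$, (A5) would read $\|x\|^{3/2}\le2\eta\|x\|^2$, which fails near $0$ for every $\eta$. Theorem \ref{main1}(b) applies with $\nu=1$ and gives $\|x_k\|^2=O(k^{-1}\ln^2k)$.

Now run \eqref{tran} with $\theta=\beta=0$ and with $\lambda_k$, $\rho_k$ bounded away from zero. Then $x_{k+1}=(1-t_k)x_k-t_kF(x_k)$, where $t_k=\rho_k\lambda_k/(1+\lambda_k)\ge t$ for some $t>0$. Since $F(x_k)\perp x_k$, we get $\|x_{k+1}\|\ge t\|x_k\|^{1/2}$. By induction $\|x_k\|\ge\min\{\|x_1\|,t^2\}$, so the iterates do not converge to $\hat x$ from any $x_1\ne0$.
\end{exm}

Next we show that the range of inertial parameters in Theorem \ref{main1} is sharp up to its boundary.

\begin{prop}\label{sharp}
Let $C=\R^n$, assume {\rm(A3)} and {\rm(A4)}, and let $\rho_k\le\rho_+$. If $(\theta,\beta)$ lies outside the closure of $\T$, then Algorithm \ref{alg1} generates an unbounded sequence for some starting points.
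\end{prop}

\begin{proof}
Write $t^2-\theta t-\beta=(t-t_1)(t-t_2)$ with $|t_1|>1$. The vectors $\zeta_k=\Delta_k-t_2\Delta_{k-1}\in\mathbb C^n$ satisfy $\zeta_{k+1}=t_1\zeta_k+\rho_k(z_k-p_k)$. By \eqref{len}, $\|z_k-p_k\|^2\le2\lambda_k\delta_k\le2$. With $r=\sqrt2\rho_+/(|t_1|-1)$ we obtain
\[
\|\zeta_{k+1}\|-r\ge|t_1|\big(\|\zeta_k\|-r\big).
\]
If $x_{-1}=x_0$ and $\|x_1-x_0\|>r$, it follows that $\|\zeta_k\|\to\infty$.
\end{proof}

The second example shows that tuning the relaxed proximal point method cannot give the rate of Theorem \ref{main2}.

\begin{exm}\label{ex2}
On $C=\R^2$, let $f(x,y)=\frac\gamma2(\|y\|^2-\|x\|^2)+2\eta\ip{Jx}{y}$. Then $f(x,y)+f(y,x)=0$, and the left-hand side of (A5) equals $2\eta\ip{J(x-y)}{z-y}$. So (A2)--(A5) hold, and $\hat x=0$. For $\theta=\beta=0$, iteration \eqref{tran} becomes
\[
x_{k+1}=x_k-t_k(\gamma x_k+2\eta Jx_k),\qquad t_k=\frac{\rho_k\lambda_k}{1+\lambda_k\gamma}.
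\]
For every choice of $\lambda_k$ and $\rho_k$,
\[
\|x_{k+1}\|^2=\big((1-t_k\gamma)^2+4\eta^2t_k^2\big)\|x_k\|^2\ge\frac{4\kappa^2}{1+4\kappa^2}\|x_k\|^2\ge e^{-1/(4\kappa^2)}\|x_k\|^2 .
\]
Reducing the error by a factor $\varepsilon$ thus takes at least $8\kappa^2\ln(1/\varepsilon)$ iterations. By Theorem \ref{main2}(a) with $R=\|x_1\|$, Algorithm \ref{alg2} needs at most $\lceil(90+88\kappa)\ln(1/\varepsilon)\rceil$.
\end{exm}

Finally, we consider arbitrary deterministic methods. A \emph{query} at $\xi\in C$ reveals the whole function $f(\xi,\cdot)$, and computation between queries is free. One iteration of \eqref{tran} uses one query, and one iteration of Algorithm \ref{alg2} uses two. The next bound adapts the classical tridiagonal construction \cite{Nes}. Bounds of this order are known for convex--concave saddle point problems \cite{IAGM,ZHZ}. We include a proof for the present query model and claim no novelty for the technique.

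\begin{prop}\label{lower}
Let $\gamma,\eta>0$, $N\ge1$ and $C=\R^{4N+4}$. For every deterministic method that makes $N$ queries, there is a bifunction satisfying {\rm(A2)--(A5)}, with solution $\hat x\ne0$, for which the output $\xi$ satisfies
\[
\|\xi-\hat x\|\ge\frac1{\sqrt2}\,e^{-(N+1)/\kappa}\,\|\hat x\| .
\]
This holds even if the method is given $\gamma$, $\eta$ and $\|\hat x\|$.
\end{prop}

\begin{proof}
Put $m=2N+2$ and $n=2m$. Let $q\in(0,1)$ solve $\eta q^2+\gamma q=\eta$. Given an orthonormal basis $u_1,\dots,u_n$, set $u_0=0$ and define a linear map $M$ by
\[
Mu_i=\eta(u_{i-1}-u_{i+1})\quad(1\le i<n),\qquad Mu_n=\eta(u_{n-1}+qu_n).
\]
Then $\ip{Mx}x=\eta q\ip x{u_n}^2\ge0$. The absolute row and column sums of $M$ in this basis are at most $2\eta$, so $\|M\|\le2\eta$. Let
\[
f(x,y)=\frac\gamma2\big(\|y\|^2-\|x\|^2\big)+\ip{Mx-\eta u_1}{y-x}.
\]
Assumptions (A3) and (A4) are clear, while (A2) and (A5) follow from
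\begin{align*}
f(x,y)+f(y,x)&=-\ip{M(x-y)}{x-y},\\
f(x,z)-f(x,y)-f(y,z)&=\ip{M(x-y)}{z-y}.
\end{align*}
The vector $\hat x=\sum_{i=1}^nq^iu_i$ satisfies $\gamma\hat x+M\hat x=\eta u_1$. Hence $f(\hat x,y)=\frac\gamma2\|y-\hat x\|^2$, so $\hat x$ solves (EP). Its norm does not depend on the basis.

We choose the basis while the method runs. Fix $u_1$. When the $j$-th query $\xi_j$ is made, the vectors $u_1,\dots,u_{2j-1}$ have been chosen. Extend this orthonormal family by $u_{2j}$ and $u_{2j+1}$ so that $\xi_j\in\operatorname{span}\{u_1,\dots,u_{2j}\}$. This determines $M\xi_j$, and hence $f(\xi_j,\cdot)$, independently of all later choices. When the method outputs $\xi$, choose $u_m$ so that $\xi\in\operatorname{span}\{u_1,\dots,u_m\}$, and complete the basis. Then
\[
\|\xi-\hat x\|^2\ge\sum_{i=m+1}^{2m}q^{2i}=\frac{q^{2m}}{1+q^{2m}}\|\hat x\|^2\ge\frac{q^{2m}}2\|\hat x\|^2 .
\]
Finally, $2\ln(1/q)\le1/q-q=1/\kappa$, so $q^m\ge e^{-(N+1)/\kappa}$.
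\end{proof}

Take $x_1=0$ and $R=\|\hat x\|$. A deterministic method that guarantees accuracy $\varepsilon R$ in every dimension then needs at least $\kappa\ln\frac1{\sqrt2\,\varepsilon}-1$ queries. Together with Theorem \ref{main2}, this gives the following.

\begin{cor}
For $\kappa\ge1$ and $0<\varepsilon\le1/10$, the dimension-free deterministic query complexity of {\rm(EP)} under {\rm(A2)--(A5)} is $\Theta(\kappa\ln(1/\varepsilon))$.
\end{cor}

\section{Conclusion}\label{concl}

With backtracked step sizes, the relaxed double-inertial proximal point method needs neither a Lipschitz-type condition nor an affine feasible set, and it converges on the whole stability triangle of its inertial recursion. When the Lipschitz-type condition holds, a corrected method attains the optimal order of complexity. The lower bound uses only monotone bifunctions that are strongly convex in the second argument, so pseudomonotonicity and strong quasiconvexity cost no more than a constant factor in the number of queries. We have not settled the behaviour of Algorithm \ref{alg1} on the boundary of $\T$, nor whether the optimal order can be reached with quadratic proximal steps alone. Extending the results to the nonlinear spaces of \cite{DP1,DP2} is also open.

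\end{document}
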